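# Hilbert Proofs for Iteration-Free PDL with Intersection: A Doubly Exponential Lower Bound without Auxiliary Propositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruse, Kernberger and Lange sought an axiomatisation of iteration-free PDL with intersection and tests that never leaves the given vocabulary. We determine what this costs. Our calculi extend their inference rules. The axioms are all propositional tautologies, any finite set of valid schemes containing a fixed basis, and all program inclusions witnessed by graph homomorphisms. We construct valid formulae of length $O(n^2)$, in normal form and without atomic propositions, whose proofs in these calculi have length $2^{2^{\Omega(n)}}$ unless they use auxiliary propositions. No complexity assumption is needed. Conversely, every valid formula has a doubly exponential proof in its own vocabulary and a singly exponential one with auxiliary propositions. The same gadgets show that satisfiability is NEXPTIME-complete, already in normal form.

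## 1 Introduction

Propositional Dynamic Logic (PDL) is a modal logic whose modalities are indexed by programs. Program intersection makes it considerably harder: satisfiability becomes 2EXPTIME-complete, with or without tests [13]. Less is known about $\mathrm{PDL}_0^{\cap,?}$, the fragment with intersection and tests but without iteration. Massacci [15] showed that its test-free part is PSPACE-complete, and that the whole fragment is in NEXPTIME even with converse.

The proof theory of this fragment has long relied on extra symbols. Passy and Tinchev [16] use nominals. Balbiani and Vakarelov [3] use a rule that introduces a fresh proposition, which Balbiani [2] later eliminated. Bruse, Kernberger and Lange [5] make the vocabulary their central concern. They propose a Hilbert calculus that is meant to work over any set of propositions, including the empty one, without adding to it. They also give a normal form that removes unions and separates cyclic programs from forward ones. This raises two questions. Is anything lost by doing without auxiliary propositions? And are formulae in normal form easier to prove?

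The closest results on proof length concern basic modal logics. Hrubeš [8] derived exponential lower bounds for Hilbert proofs in K from lower bounds for monotone circuits. Jeřábek [9] extended them to many other logics and showed that the substitution rule gives an exponential speed-up there; see [10] for a recent account. These bounds are singly exponential. We are not aware of an earlier doubly exponential bound for a modal logic whose validity problem is in coNEXPTIME. Such a bound does not follow from the complexity of the logic, as NEXPTIME is not known to differ from coNEXPTIME.

Here we prove one. We consider calculi $\Gamma_{\mathcal S}$, where $\mathcal S$ is any finite set of valid schemes. They have the rules of [5], congruence rules for programs and an infinite family of homomorphism axioms. As in [5], every propositional tautology is an axiom. The calculus of [5] is a subsystem of one of them once its cycle scheme, which is unsound as printed, is replaced by finitely many valid schemes (Sect. 3.1). The results are as follows.

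- There are valid, proposition-free formulae $\Theta_n$ in normal form, of length $O(n^2)$, all of whose proposition-free $\Gamma_{\mathcal S}$-proofs have length $2^{\Omega(2^{n/2})}$. Over any vocabulary, the same bound holds for proofs that are tree-like or avoid the substitution rule (Theorem 19).
- Every valid formula has a doubly exponential $\Gamma_{\mathcal S}$-proof in its own vocabulary. With auxiliary propositions and substitution it has a singly exponential one (Theorem 7). So staying within the vocabulary costs one exponential in the worst case.
- Satisfiability is NEXPTIME-hard for proposition-free formulae in normal form (Theorem 10). Thus Massacci's upper bound is optimal, even without converse and union.

The difficulty in the lower bound is that intersections and unions of programs can compare arbitrarily much information at two worlds, which the modalities of K cannot do. We therefore place the two halves of a pigeonhole argument at the non-adjacent corners of a complete four-vertex graph with one edge removed. Comparing them in this context would require the missing edge, and no program has the resulting shape. Sect. 5 turns this intuition into a model construction.

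## 2 Iteration-Free PDL with Intersection and Tests

Formulae and programs are built from atomic propositions $p$ and atomic programs $a$, jointly called *atoms*:
$$\varphi ::= p \mid \top \mid \neg\varphi \mid \varphi\vee\varphi \mid \varphi\wedge\varphi \mid \langle\alpha\rangle\varphi \qquad\quad \alpha ::= a \mid \alpha;\alpha \mid \alpha\cup\alpha \mid \alpha\cap\alpha \mid \varphi?$$
They have their usual meaning in Kripke structures, and $u\xrightarrow{\alpha}v$ says that $\alpha$ relates $u$ to $v$. We put $\bot=\neg\top$, $[\alpha]\varphi=\neg\langle\alpha\rangle\neg\varphi$ and $\alpha^\circlearrowleft=\alpha\cap\top?$. Composition associates to the left, and exponents denote repetition. The *length* $|e|$ of an expression is the size of its syntax tree.

A formula is in *normal form* [5] if it is built using only the forward and cyclic programs
$$\alpha_{\mathsf f} ::= a\mid\alpha_{\mathsf f}\cap\alpha_{\mathsf f}\mid\alpha_{\mathsf f};\alpha_{\mathsf c};\alpha_{\mathsf f}\qquad\quad \alpha_{\mathsf c} ::= \varphi?\mid\alpha_{\mathsf f}\cap\varphi?$$

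A *judgement* is a formula or an inclusion $\alpha\Rightarrow\beta$. A formula is *true* in a structure if it holds at every world, and an inclusion is true if the relations are included. A judgement is *valid* if it is true in every structure. Its *instances* are obtained by substituting formulae for propositions and programs for atomic programs.

An expression is *positive* if it contains no $\neg$, and *conjunctive* if it contains none of $\neg,\vee,\cup$.

**Definition 1.** Let $\alpha$ be a conjunctive program. Working top-down, we assign a pair of *variables* to each occurrence of a program in $\alpha$ and one variable to each occurrence of a formula. The variables of $\alpha$ itself are its *source* and *sink*.

- The operators $\cap$ and $\wedge$ pass their variables to both arguments.
- If $\gamma;\gamma'$ has $(g,g')$, then $\gamma$ has $(g,g'')$ and $\gamma'$ has $(g'',g')$ for a new $g''$.
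- If $\psi?$ has $(g,g')$, then $\psi$ has $g$.
- If $\langle\gamma\rangle\psi$ has $g$, then $\gamma$ has $(g,g')$ and $\psi$ has $g'$ for a new $g'$.

The variables created at or below an occurrence are its *inner* variables. A *match* of $\alpha$ in a structure maps variables to worlds so that every occurrence of an atom holds of its variables, and the two variables of every test have the same value.

The structure $\mathfrak G_\alpha$ consists of the variables, with the two variables of every test identified. It has one edge or label for every occurrence of an atom. We use variables as names for its worlds.

Matches are just homomorphisms from $\mathfrak G_\alpha$, and homomorphisms preserve positive expressions. This gives the following facts, familiar from conjunctive queries [6].

**Lemma 2.** *Let $\alpha$ be conjunctive and $\beta$ positive. Then $u\xrightarrow{\alpha}v$ iff some match of $\alpha$ sends source and sink to $u$ and $v$. Moreover, $\alpha\Rightarrow\beta$ is valid iff $\beta$ relates source to sink in $\mathfrak G_\alpha$.*

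## 3 Axiomatising $\mathrm{PDL}_0^{\cap,?}$

### 3.1 Axioms and Rules

**Definition 3.** Let $\mathcal S$ be a finite set of valid judgements. The *schemes* of $\Gamma_{\mathcal S}$ are the members of $\mathcal S$, the *basic schemes*

$$\begin{array}{llll}
(\mathtt K)& [a](p\to q)\wedge\langle a\rangle p\to\langle a\rangle q & (\mathtt U)& a\cup a\Rightarrow a\\
(\mathtt ?)& \langle p?\rangle q\leftrightarrow p\wedge q & (\mathtt Z)& \bot?;a\Rightarrow b\\
(\mathtt D)& \langle a\cup b\rangle p\to\langle a\rangle p\vee\langle b\rangle p & (\mathtt{D1})& a\cap(b\cup c)\Rightarrow(a\cap b)\cup(a\cap c)\\
(\mathtt{D'})& \langle a\rangle(p\vee q)\to\langle a\rangle p\vee\langle a\rangle q & (\mathtt{D3})& (a\cup b);c\Rightarrow(a;c)\cup(b;c)\\
(\mathtt V)& (p\vee q)?\Rightarrow p?\cup q? & (\mathtt{D4})& a;(b\cup c)\Rightarrow(a;b)\cup(a;c)\\
(\mathtt{Bx})& ([a]p)?;a\Rightarrow a;p? &&
\end{array}$$

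and the family

$(\mathtt{Hom})$ all valid inclusions $\alpha\Rightarrow\beta$ with $\alpha$ conjunctive and $\beta$ positive.

The *axioms* are all instances of schemes and of propositional tautologies. The rules are
$$(\mathtt{MP})\ \frac{\varphi\quad\varphi\to\psi}{\psi}\qquad(\mathtt{Gen})\ \frac{\varphi}{[\alpha]\varphi}\qquad(\mathtt{USub})\ \frac{J}{J[\psi/p]}\qquad(\mathtt{PSub})\ \frac{\varphi\quad\alpha\Rightarrow\alpha'}{\varphi'}$$
$$(\mathtt{TP})\ \frac{\varphi\to\psi}{\varphi?\Rightarrow\psi?}\text{ and conversely}\qquad(\mathtt{Tr})\ \frac{\alpha\Rightarrow\beta\quad\beta\Rightarrow\gamma}{\alpha\Rightarrow\gamma}\qquad(\mathtt{Mon})\ \frac{\alpha\Rightarrow\alpha'\quad\beta\Rightarrow\beta'}{\alpha\circ\beta\Rightarrow\alpha'\circ\beta'}$$
Here $J$ is a judgement and $\circ$ is any binary program operator. The formula $\varphi'$ results from $\varphi$ by replacing some occurrences of $\langle\alpha\rangle$, each under an even number of negations, by $\langle\alpha'\rangle$. We write $\Gamma$ for $\Gamma_\emptyset$.

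These calculi are clearly sound. A proof is a sequence of judgements. It is *tree-like* if every line serves at most once as a premise. Its *length* is the sum of the lengths of its lines. Its *weight* is the sum, over all lines introduced as instances of schemes, of the length of the scheme.

The weight ignores tautologies, rule applications and the size of substituted expressions, so it is at most the length. In a subsystem with finitely many schemes it is at most linear in the number of lines. We bound length from above and weight from below.

**The calculus of Bruse, Kernberger and Lange.** The calculus of [5] has the rules (MP), (Gen), (USub) and (PSub). It states (TP) as an axiom, which we read as a rule. All its other schemes but one form a finite set of valid judgements.

The exception is the scheme (C), which moves a test along a cycle. As printed it yields
$$\big(a;b;([(c;a;b)^\circlearrowleft]p)?;c\big)^\circlearrowleft\Rightarrow\big(a;b;c;([(a;b;c)^\circlearrowleft]p)?\big)^\circlearrowleft .$$
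This fails on a three-cycle where $p$ holds only at the source of the $c$-edge. It is valid with $\bot$ in place of $p$, which is how (C) is applied in [5]. Replacing (C) by any finite number of valid schemes gives a subsystem of some $\Gamma_{\mathcal S}$. We do not rely on the completeness theorem of [5].

### 3.2 Upper Bounds on Proof Length

The bounds in this subsection also show that $\Gamma$ is complete, which will let us disregard $\mathcal S$ later on.

**Lemma 4.** *Let $e[\cdot]$ be an expression with one hole, which is not under a negation. Read "implies" as $\to$ or $\Rightarrow$, and $\sqcup$ as $\vee$ or $\cup$, according to sort. The following have $\Gamma$-derivations of polynomial length without* (USub).

1. *(Monotonicity) If $s$ implies $s'$, then $e[s]$ implies $e[s']$.*
2. *(Distribution) $e[s\sqcup s']$ implies $e[s]\sqcup e[s']$.*

*Proof.* Both are by induction on $e$. The first uses tautologies, (Gen), (K), (PSub), (TP) and (Mon). For the second, note that $\cup$ is provably a least upper bound, by (Hom), (Mon) and (U), and that $\cap$ is commutative by (Hom). The remaining steps are tautologies or instances of (D), (D′), (V), (D1), (D3) and (D4). ∎

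Auxiliary propositions enter only in the next lemma. Substituting truth constants to compress a case distinction is an idea we take from Jeřábek [9].

**Lemma 5.** *Let $\delta\Rightarrow\varepsilon$ be valid, where $\delta,\varepsilon$ are positive and $\delta$ contains no $\cup$. Then it has a $\Gamma$-proof of length $(|\delta|+|\varepsilon|)^{O(|\varepsilon|)}$ in which* (USub) *only replaces fresh propositions by $\top$ or $\bot$.*

*Proof.* Number the disjunctions in $\delta$ by $1,\dots,k$. Let $f$ be a partial map from these numbers to $\{0,1\}$. The conjunctive program $\delta_f$ results from replacing the $j$-th disjunction $\chi_0\vee\chi_1$ by $\chi_{f(j)}$, or by $\top$ if $f(j)$ is undefined. Call $f$ *decisive* if $\delta_f\Rightarrow\varepsilon$ is valid. In that case the inclusion belongs to (Hom).

Every total $f$ is decisive. So $\varepsilon$ relates source to sink in $\mathfrak G_{\delta_f}$, and it needs at most $|\varepsilon|$ edges and labels to do so. Choose occurrences of atoms in $\delta$ that supply them. Let $f'$ be the restriction of $f$ to the disjunctions that contain one of these occurrences.

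The program $\delta_{f'}$ retains the chosen occurrences and arises from $\delta_f$ by replacing subformulae by $\top$. A subformula shares only one variable with its context, so no identification between the remaining variables is lost. Hence $f'$ is decisive. It is also determined by the chosen occurrences. We obtain a set $\mathcal D$ of at most $(|\delta|+1)^{|\varepsilon|}$ decisive maps such that every total map extends one of them.

Take fresh propositions $r_1,\dots,r_k$. Let $\delta^{(j)}$ be $\delta$ with the $i$-th disjunction replaced by $(\neg r_i\wedge\chi_0)\vee(r_i\wedge\chi_1)$ for all $i\le j$. Let $A$ be the union of $\top?$ and all atomic programs in $\delta$, and write $\Box$ for $[A]$. Then $\Box\psi\to\psi$ is provable, and so is $\Box\psi\to[a]\psi$ for $a$ in $\delta$. Put
$$R_j=\bigwedge_{i\le j}\big(\Box^{|\delta|}r_i\vee\Box^{|\delta|}\neg r_i\big).$$
We derive $R_j?;\delta^{(j)}\Rightarrow\varepsilon$ for $j=k,\dots,0$. The case $j=0$ gives the lemma.

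*The case $j=k$.* For $f\in\mathcal D$, let $\lambda_f$ be the conjunction of the $r_i$ with $f(i)=1$ and the $\neg r_i$ with $f(i)=0$. By induction on the subformulae $\chi$ and subprograms $\gamma$ of $\delta$ we derive
$$\Box^{|\chi|}\lambda_f\wedge\chi^{(k)}\to\chi_f\qquad\text{and}\qquad(\Box^{m+|\gamma|}\lambda_f)?;\gamma^{(k)}\Rightarrow\gamma_f;(\Box^m\lambda_f)?\quad(m+|\gamma|\le|\delta|).$$
Surplus boxes can always be dropped. The Boolean cases are propositional, and atomic programs are handled by (Bx). The other cases use monotonicity, associativity of composition, and the following laws, all available through (Hom) and (TP):

- for intersections, $p?;(a\cap b)\Rightarrow(p?;a)\cap(p?;b)$ and $(a;p?)\cap(b;p?)\Rightarrow(a\cap b);p?$;
- for tests, $p?;q?\Rightarrow(p\wedge q)?;p?$;
- for diamonds, $p\wedge\langle a\rangle q\to\langle p?;a\rangle q$ and $\langle a;p?\rangle q\to\langle a\rangle(p\wedge q)$.

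Since $f$ is decisive, this gives a proof of $(\Box^{|\delta|}\lambda_f)?;\delta^{(k)}\Rightarrow\varepsilon$ of polynomial length.

Every total map extends a member of $\mathcal D$. So it is a tautology that $R_k$ implies, for some $f\in\mathcal D$, all formulae $\Box^{|\delta|}L$ with $L$ a literal of $\lambda_f$. Boxes provably commute with conjunction, so we get $R_k\to\bigvee_{f\in\mathcal D}\Box^{|\delta|}\lambda_f$. Lemma 4 completes this case.

*From $j$ to $j-1$.* Substitute $\bot$ for $r_j$ and, separately, $\top$. In both cases the last conjunct of $R_j$ becomes provable. By monotonicity we get $R_{j-1}?;\delta'\Rightarrow\varepsilon$ for both programs $\delta'$ that arise from $\delta^{(j-1)}$ by keeping one argument of the $j$-th disjunction. Distribution gives $R_{j-1}?;\delta^{(j-1)}\Rightarrow\varepsilon$. This step adds only polynomial length. ∎

A *branch* of a program is obtained by keeping one argument of every $\cup$ outside tests. A program $\gamma$ has at most $2^{|\gamma|}$ branches. By Lemma 4, its inclusion in their union has a proof of length $2^{O(|\gamma|)}$.

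**Lemma 6.** *Let $\alpha\Rightarrow\beta$ be valid and of length at most $n$, where $\alpha$ has no $\cup$ outside tests. There are positive programs $\delta,\varepsilon$ and a substitution $\sigma$ such that*

1. *$\delta$ contains no $\cup$, $|\delta|\le2^{O(n^2)}$ and $|\varepsilon|\le n^{O(1)}$;*
2. *$\alpha\Rightarrow\sigma\delta$ and $\sigma\varepsilon\Rightarrow\beta$ have $\Gamma$-proofs of length $2^{O(n^2)}$ without* (USub)*, using only the atoms of $\alpha$ and $\beta$;*
3. *$\delta\Rightarrow\varepsilon$ is valid.*

*Proof.* Let $\Sigma$ consist of $\top$ and all formulae occurring in $\alpha$ or $\beta$. For $\psi\in\Sigma$ take new propositions $\psi^+,\psi^-$, its *signs*, and put $\sigma\psi^+=\psi$ and $\sigma\psi^-=\neg\psi$. Let $\gamma^+$ be $\gamma$ with every outermost test $\psi?$ replaced by $\psi^+?$. Let $\gamma^+[\chi]$ be $\gamma^+$ with every atomic program $a$ replaced by $a;\chi?$. Define $U_0=\top$ and
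$$U_{i+1}=\bigwedge_{\psi\in\Sigma}(\psi^-\vee\psi^+)\ \wedge\bigwedge_{\psi=\langle\gamma\rangle\chi\in\Sigma}\Big(\psi^-\vee\bigvee_{\eta\text{ branch of }\gamma}\langle\eta^+[U_i]\rangle\chi^+\Big).$$
Let $C$ be the disjunction of the following *clashes*:

- $\top^-$, and $\psi^+\wedge\psi^-$ for $\psi\in\Sigma$;
- for every Boolean compound in $\Sigma$, each conjunction of signs for it and its arguments that violates the truth table;
- $\psi^-\wedge\langle\gamma^+\rangle\chi^+$ for $\psi=\langle\gamma\rangle\chi\in\Sigma$.

With $A$ the union of $\top?$ and all atomic programs in $\alpha$ and $\beta$, put
$$\delta=U_n?;\alpha^+[U_n],\qquad\varepsilon=\beta^+\cup\big((\langle A\rangle^{n(n+1)}C)?;\alpha^+\big).$$
Item 1 holds because $|U_{i+1}|\le2^{O(n)}|U_i|$.

For item 2, a proof of $\sigma U_i$ gives $a\Rightarrow a;(\sigma U_i)?$. Hence it gives $\eta\Rightarrow\sigma(\eta^+[U_i])$ for every branch $\eta$, and then $\sigma U_{i+1}$ by Lemma 4. In the same way we get $\alpha\Rightarrow\sigma\delta$. Further, $\neg\sigma C$ is a tautology. So $\langle A\rangle^{n(n+1)}\sigma C\to\bot$ is provable, and (Z) yields $\sigma\varepsilon\Rightarrow\beta$.

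For item 3, let $u_0\xrightarrow{\delta}v_0$ in a structure $\mathfrak B$. If a clash holds within distance $n(n+1)$ of $u_0$, we are done. So suppose that none does. We build a structure $\mathfrak C$, a rank for each of its worlds, and an edge-preserving map $h:\mathfrak C\to\mathfrak B$ that sends worlds of rank $i$ to worlds satisfying $U_i$.

Start with $\mathfrak G_{\alpha^+}$, give all its worlds rank $n$, and let $h$ be the match provided by $u_0\xrightarrow{\delta}v_0$. Every world except the source is the target of an edge, so all images satisfy $U_n$.

Then proceed for $i=n-1,\dots,0$. Consider each world $u$ of rank $i+1$ and each $\psi=\langle\gamma\rangle\chi\in\Sigma$ with $h(u)\not\models\psi^-$. Choose a branch $\eta$ with $h(u)\models\langle\eta^+[U_i]\rangle\chi^+$. Attach a fresh copy of $\mathfrak G_{\eta^+}$ with its source at $u$, give the new worlds rank $i$, and extend $h$ accordingly. Finally, let a proposition $p\in\Sigma$ hold at $u$ iff $h(u)\models p^+$.

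The rank drops by at most one along an edge. All worlds are within distance $n(n+1)$ of the source, so no image satisfies a clash. We show by simultaneous induction, for $\psi\in\Sigma$ and for $\gamma$ occurring in $\alpha$ or $\beta$:

(a) If $\operatorname{rank}u\ge|\psi|$, then $u\models\psi$ iff $h(u)\models\psi^+$.

(b) If $\operatorname{rank}u\ge|\gamma|$ and $u\xrightarrow{\gamma}v$, then $\operatorname{rank}v\ge\operatorname{rank}u-|\gamma|$ and $h(u)\xrightarrow{\gamma^+}h(v)$.

Statement (b) follows directly from the induction hypothesis, using (a) for tests. In (a), $h(u)$ satisfies exactly one sign of each formula, and the Boolean cases follow from the absence of clashes.

Let $\psi=\langle\gamma\rangle\chi$. If $u\models\psi$, then $h(u)\models\langle\gamma^+\rangle\chi^+$ by induction, which excludes $\psi^-$. Conversely, if $h(u)\models\psi^+$, then a copy of some $\mathfrak G_{\eta^+}$ was attached at $u$. Its worlds have rank at least $|\psi|-1$. By induction, the tests of $\eta$ and the formula $\chi$ hold where required, so $u\models\psi$.

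By (a), $\alpha$ relates source to sink in $\mathfrak C$. Hence so does $\beta$, and (b) gives $u_0\xrightarrow{\beta^+}v_0$. ∎

**Theorem 7.** *Every valid judgement $J$ of length $n$ has*

1. *a $\Gamma$-proof of length $2^{n^{O(1)}}$ that may use auxiliary propositions and* (USub)*;*
2. *a $\Gamma$-proof of length $2^{2^{n^{O(1)}}}$ that uses neither* (USub) *nor atoms outside $J$.*

*Proof.* By (TP) it suffices to treat inclusions $\alpha\Rightarrow\beta$, and the branches of $\alpha$ can be treated separately. Take $\delta,\varepsilon,\sigma$ from Lemma 6 and apply $\sigma$ to the proof given by Lemma 5. The result is still a proof, because $\sigma$ commutes with replacing fresh propositions by constants. This shows item 1.

For item 2, replace each line by all its instances under assignments of $\top$ and $\bot$ to the auxiliary propositions. Axioms, and rules other than (USub), are preserved by substitution. Every instance of a conclusion of (USub) is already an instance of its premise and can be omitted. ∎

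**Corollary 8.** *For fixed $\mathcal S$, every $\Gamma_{\mathcal S}$-proof without* (USub) *can be turned into a $\Gamma$-proof without* (USub) *whose weight is larger by at most a constant factor.*

*Proof.* Fix a $\Gamma$-proof without (USub) of each $J\in\mathcal S$. Replace each axiom $\sigma J$ by the image of that proof under $\sigma$. ∎

## 4 Hard Formulae in Normal Form

### 4.1 Trees and Comparisons

Cyclic programs can force edges that lead back to the root of a tree, and intersections can then compare leaves. Similar devices occur in the hardness proofs of [13] and [14]. We need a version without union, converse, iteration and propositions.

We use the eight atomic programs $a,b,c,d,\mathsf{dn},\mathsf{up},\mathsf{nx},\mathsf{on}$. In the formulae defined in this section, $\top?$ is tacitly inserted between consecutive forward programs. All of them are then in normal form.

*Bit* $i\ge0$ is the formula $P_i=\langle\mathsf{nx}\rangle^i\langle\mathsf{on}\rangle\top$. A world is *marked* if it satisfies $P_0$. A *field* is a non-empty list of positive integers, and its *value* at a world is the string of the corresponding bits. Define
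$$\begin{aligned}\mathit{Tree}(\ell,\psi)={}&\bigwedge_{i=1}^{\ell}\ \bigwedge_{L\in\{P_i,\neg P_i\}}[\mathsf{dn}]^{i-1}\big\langle(\mathsf{dn};([\mathsf{dn}]^{\ell-i}L)?;\mathsf{up})^\circlearrowleft\big\rangle\top\\&\wedge\ [\mathsf{dn}]^{\ell}\big(\psi\wedge\langle(a\cap b\cap\mathsf{dn}\cap\mathsf{up})^\circlearrowleft\rangle\top\big).\end{aligned}$$
Suppose this holds at $u$. For every *address* in $\{0,1\}^\ell$ there is then a *leaf* $v$ with $u\xrightarrow{\mathsf{dn}^\ell}v\xrightarrow{\mathsf{up}^\ell}u$ whose bits $1,\dots,\ell$ spell the address. The leaf satisfies $\psi$ and has loops for $a,b,\mathsf{dn},\mathsf{up}$.

A *standard tree* of height $\ell$ is a complete binary tree with $\mathsf{dn}$-edges to children, $\mathsf{up}$-edges to parents, and these four loops at its leaves only. Each leaf carries a finite $\mathsf{nx}$-path with $\mathsf{on}$-loops that sets its bits, and bits $1,\dots,\ell$ spell its position in the tree. The root satisfies $\mathit{Tree}(\ell,\psi)$ if all leaves satisfy $\psi$.

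For a forward program $\pi$ and fields $I=(i_1,\dots,i_q)$ and $J=(j_1,\dots,j_q)$, put
$$\theta_r=(\neg P_0\wedge P_{i_r})\vee(P_0\wedge\neg P_{j_r}),\qquad \mathit{Eq}(\pi,I,J)=\bigcap_{r=1}^q\big((\pi;\theta_r?;\pi)\cap(\pi;(\neg\theta_r)?;\pi)\big).$$
An unmarked and a marked world *agree* if the value of $I$ at the former equals the value of $J$ at the latter.

**Lemma 9.** *Let $v$ be a world, and let $V$ be a set of worlds that all differ from $v$ on $P_0$.*

1. *If $v'\in V$ agrees with $v$ and $v\xrightarrow{\pi}v\xrightarrow{\pi}v'\xrightarrow{\pi}v'$, then $\mathit{Eq}(\pi,I,J)$ relates $v$ to $v'$.*
2. *Suppose $\pi$ leads from $v$ only into $V\cup\{v\}$, and from each world of $V$ only to itself. Then every $\mathit{Eq}(\pi,I,J)$-successor of $v$ lies in $V$ and agrees with $v$.*

*Proof.* A marked and an unmarked world agree iff every $\theta_r$ has different truth values at them. In item 1, each of the two tests can therefore be passed at $v$ or at $v'$. In item 2, the tests on the way to a successor $v'$ can be evaluated only at $v$ or $v'$. So every $\theta_r$ separates these two worlds. In particular $v'\neq v$, whence $v'\in V$. ∎

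The hypothesis of item 2 holds for $\pi=\mathsf{up}^{\ell};a;\mathsf{dn}^{\ell'}$ in the following situation. The world $v$ is a leaf of a standard tree of height $\ell$. The $a$-edges leaving this tree go from its root to roots of standard trees of height $\ell'$, which no $a$-edge leaves. The set $V$ consists of the leaves of the latter trees. The same applies with $b$ in place of $a$.

**Theorem 10.** *Satisfiability for $\mathrm{PDL}_0^{\cap,?}$ is NEXPTIME-complete. Hardness holds for formulae in normal form without propositions and over a fixed finite set of atomic programs.*

*Proof.* Membership is due to Massacci [15]. For hardness we use the following NEXPTIME-hard problem [4, Sect. 6.1]: given tiles, horizontal and vertical compatibility relations, and a word of $n$ tiles, decide whether the $2^n\times2^n$ torus has a tiling whose first row starts with that word.

Let the field $I=(1,\dots,2n)$ hold a position on the torus. Reserve two further fields $I_H,I_V$ of the same length, and one bit per tile. Put $\pi=\mathsf{up}^{2n};a;\mathsf{dn}^{2n}$.

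Let $\psi_2$ say that the world is marked, has exactly one tile, and holds in $I_H$ and $I_V$ the left and the lower neighbour of its position. Let $\psi_1$ say that the world is unmarked, has exactly one tile $\tau$, respects the initial word, and that

- all its $\mathit{Eq}(\pi,I,I)$-successors have the tile $\tau$;
- all its $\mathit{Eq}(\pi,I,I_H)$-successors have a tile allowed to the right of $\tau$;
- all its $\mathit{Eq}(\pi,I,I_V)$-successors have a tile allowed above $\tau$.

The formula $\mathit{Tree}(2n,\psi_1)\wedge\langle a\rangle\mathit{Tree}(2n,\psi_2)$ is computable in polynomial time. Given a model, choose one leaf per position in each of the two trees. By Lemma 9(1), both choices assign the same tiles, and these form a tiling. Given a tiling, write it into two standard trees and join their roots by an $a$-edge. This is a model by Lemma 9(2). ∎

### 4.2 A Pigeonhole Formula

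Fix $n\ge1$. Bit strings of length $n+1$, $2n$ and $n$ are called *indices*, *vertices* and *colours*, respectively. We use three kinds of trees.

- $\mathit{Tree}_X=\mathit{Tree}(\ell_X,\neg P_0)$ with $\ell_X=n+1$. The field $I_X=(1,\dots,3n+1)$ of a leaf holds its address, which is an index, followed by a vertex.
- $\mathit{Tree}_W=\mathit{Tree}(\ell_W,\neg P_0)$ with $\ell_W=2n$. The field $I_W=(1,\dots,3n)$ of a leaf holds its address, which is a vertex, followed by a colour.
- $\mathit{Tree}_Y=\mathit{Tree}(\ell_Y,P_0)$ with $\ell_Y=7n+2$. An address is a tuple $(\iota_1,\nu_1,\iota_2,\nu_2,\kappa)$ of two indices $\iota_r$, two vertices $\nu_r$ and a colour $\kappa$.

For the third kind, let $J_r$ be the field holding $(\iota_r,\nu_r)$ and $J_r'$ the field holding $(\nu_r,\kappa)$. Let $\mathit{Diff}$ express $\iota_1\ne\iota_2$. For $r=1,2$ define
$$\begin{aligned}
E_r&=\mathsf{dn}^{\ell_X};\mathit{Eq}(\mathsf{up}^{\ell_X};a;\mathsf{dn}^{\ell_Y},\,I_X,\,J_r),\\
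F_r&=\mathit{Eq}(\mathsf{up}^{\ell_Y};b;\mathsf{dn}^{\ell_W},\,I_W,\,J_r');\mathsf{up}^{\ell_W},\\
\mathit{Frame}&=\big(a;\mathit{Tree}_Y?;((b;\mathit{Tree}_W?;d)\cap c)\big)\cap c,\\
\mathit{Coll}&=\Big((E_1\cap E_2);\mathit{Diff}?;\big(((F_1\cap F_2);d)\cap(\mathsf{up}^{\ell_Y};c)\big)\Big)\cap c,\\
\Theta_n&=\mathit{Tree}_X\wedge\langle\mathit{Frame}\rangle\top\to\langle\mathit{Coll}\rangle\top .
\end{aligned}$$
The formula $\Theta_n$ is in normal form, contains no propositions and has length $O(n^2)$.

**Lemma 11.** *$\Theta_n$ is valid.*

*Proof.* Let the premise hold at $x$. There are worlds with
$$x\xrightarrow{a}y\xrightarrow{b}w\xrightarrow{d}z,\qquad x\xrightarrow{c}z,\qquad y\xrightarrow{c}z,$$
where $y\models\mathit{Tree}_Y$ and $w\models\mathit{Tree}_W$. Choosing one leaf of $x$ per address gives a map $K$ from indices to vertices. Likewise, $w$ gives a map $t$ from vertices to colours.

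There are more indices than colours, so $t(K(\iota_1))=t(K(\iota_2))=\kappa$ for some $\iota_1\ne\iota_2$ and $\kappa$. Let $v$ be a leaf of $y$ with address $(\iota_1,K(\iota_1),\iota_2,K(\iota_2),\kappa)$. By Lemma 9(1), $x\xrightarrow{E_r}v\xrightarrow{F_r}w$ for $r=1,2$. Hence $\mathit{Coll}$ relates $x$ to $z$. ∎

## 5 Pseudo-Models for $\mathrm{PDL}_0^{\cap,?}$

As in [8], we extract a monotone circuit from a proof. We do so semantically, by weakening one existential quantifier in the meaning of composition to a quantifier "for a large set of colourings". The use of such families of sets comes from the fusion method of Razborov [17] and Karchmer [11].

### 5.1 Construction of the Pseudo-Models

Let $T$ be the set of all maps from vertices to colours, and let $K$ be an injective map from indices to vertices. The structure $\mathfrak A_K$ consists of the following disjoint *components*, where $i,j\in\{0,1\}$ and $t\in T$:

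- a standard tree $X$ of height $\ell_X$ with root $x$, whose leaf $\iota$ is unmarked and carries $K(\iota)$;
- identical standard trees $Y_i$ of height $\ell_Y$ with roots $y_i$ and marked leaves;
- standard trees $W^t_{ij}$ of height $\ell_W$ with roots $w^t_{ij}$, identical for fixed $t$, whose leaf $\nu$ is unmarked and carries $t(\nu)$;
- single worlds $z_j$.

They are joined by the edges
$$x\xrightarrow{a}y_i\xrightarrow{b}w^t_{ij}\xrightarrow{d}z_j,\qquad x\xrightarrow{c}z_0,\qquad y_i\xrightarrow{c}z_j\ \text{ for }(i,j)\ne(1,0).$$
All propositions are false everywhere. The $\mathsf{nx}$-paths have length $O(n)$, so $N=|Y_0|$ is $2^{O(n)}$.

Write $u\preceq v$ if the component of $v$ equals, or can be reached from, that of $u$. We distinguish the following worlds and pairs.

- The worlds of the components $W^t_{00}$ are *hidden*.
- A pair $(u,z_0)$ is *critical* if $u\in X\cup Y_0\cup Y_1$. It is *special* if $u\in Y_0$.
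- All pairs $u\preceq v$ that are not critical are *ordinary*.

If $(u,v)$ is ordinary and $u\preceq m\preceq v$, then $(u,m)$ and $(m,v)$ are ordinary. In that case $m$ can be hidden only if it lies in the component of $u$ or of $v$.

**Definition 12.** A *pseudo-model* is a pair $(K,\mathcal L)$, where $\mathcal L$ is an upward closed family of subsets of $T$ with $T\in\mathcal L$ and $\emptyset\notin\mathcal L$. Its members are called *large*.

The values $[\![\varphi]\!]$ and $[\![\alpha]\!]$ are defined on $\mathfrak A_K$ by the usual clauses, with one exception. Call $m$ a *midpoint* for $\alpha;\beta$ at $(u,v)$ if $(u,m)\in[\![\alpha]\!]$ and $(m,v)\in[\![\beta]\!]$. A special pair $(u,z_0)$ belongs to $[\![\alpha;\beta]\!]$ iff it has a midpoint that is not hidden, or the set
$$\mathit{Mid}_u(\alpha,\beta)=\{t\in T\mid\text{some midpoint lies in }W^t_{00}\}$$
is large. Truth of judgements is defined from these values as before.

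Note that $[\![\alpha]\!]\subseteq{\preceq}$, that every pair in $[\![\alpha;\beta]\!]$ has a midpoint, and that all operators except $\neg$ are monotone.

Let $\bar{\mathfrak A}$ arise from $\mathfrak A_K$ by deleting $X$ and identifying the components that differ only in $i$ and $j$. Write $\bar u$ for the image of $u\notin X$. We evaluate expressions in $\bar{\mathfrak A}$ by the standard semantics, so their values there depend neither on $K$ nor on $\mathcal L$.

**Lemma 13 (Collapse Lemma).** *The following hold in every pseudo-model.*

1. *For $u\notin X$, we have $u\in[\![\varphi]\!]$ iff $\bar{\mathfrak A},\bar u\models\varphi$.*
2. *For $u\notin X$, $(u,v)\in[\![\alpha]\!]$ implies $\bar u\xrightarrow{\alpha}\bar v$. The converse holds if $(u,v)$ is ordinary.*
3. *Let $u\in X$, and let $v,v'\notin X\cup\{z_0,z_1\}$ with $\bar v=\bar v'$. Then $(u,v)\in[\![\alpha]\!]$ iff $(u,v')\in[\![\alpha]\!]$.*

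*Proof.* For $u\notin X$, the construction has three lifting properties.

(L1) If $(u,v)$ is ordinary, it carries the same edges as $(\bar u,\bar v)$, and $\bar u=\bar v$ implies $u=v$.

(L2) If $(u,v)$ is ordinary, every world on a path from $\bar u$ to $\bar v$ is $\bar m$ for some $m$ with $u\preceq m\preceq v$.

(L3) Every world reachable from $\bar u$ is $\bar v$ for some $v$ such that $(u,v)$ is ordinary and $v$ is hidden only if it lies in the component of $u$.

For (L3) with $u\in Y_i$, use the components $Y_i$, $W^t_{i1}$ and $\{z_1\}$, which together form a copy of $\bar{\mathfrak A}$.

Items 1 and 2 follow by simultaneous induction. The first half of item 2 holds because edges and midpoints project to $\bar{\mathfrak A}$. Its converse uses (L1) for atomic programs and tests, and (L2) for composition, whose clause is standard at ordinary pairs. Diamonds are handled by (L3).

Item 3 is by induction on $\alpha$, and only composition needs an argument. A midpoint in $X$ serves for both pairs, by the induction hypothesis. A midpoint $m\notin X$ for $(u,v)$ has a copy $m'\preceq v'$ with $\bar m'=\bar m$. This is a midpoint for $(u,v')$, by the induction hypothesis and item 2. ∎

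**Lemma 14.** *The following hold in every pseudo-model.*

1. *If $u\in[\![\langle\alpha\rangle\varphi]\!]$ is not hidden, then the diamond has a witness that is not hidden.*
2. *If $(u,v)\in[\![\alpha;\beta]\!]$ is not special and $u,v$ are not hidden, then some midpoint is not hidden.*
3. *For every pair $u\preceq v$ there is a pair of non-hidden worlds that belongs to exactly the same relations $[\![\alpha]\!]$.*

*Proof.* We apply the Collapse Lemma throughout. For item 1, use (L3) if $u\notin X$. If $u\in X$, replace a witness in $W^t_{00}$ by its copy in $W^t_{10}$. In item 2, a hidden midpoint forces $u\in X$ and $v=z_0$, and the same replacement works. For item 3, a pair with a hidden member is ordinary. Replace its hidden members by their copies in $W^t_{01}$, and $z_0$ by $z_1$. ∎

For a set $e$ of two vertices, let $M_e$ be the set of all $t\in T$ that are constant on $e$.

**Lemma 15.** *If no $M_e$ with $e$ contained in the image of $K$ is large, then $x\notin[\![\Theta_n]\!]$.*

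*Proof.* Only $c$- and $d$-edges enter $z_0$, so expressions without $c$ and $d$ have their standard values. Thus $x\in[\![\mathit{Tree}_X]\!]$. Moreover, $\mathit{Mid}_{y_0}(b;\mathit{Tree}_W?,\,d)=T$ is large, so $(x,z_0)\in[\![\mathit{Frame}]\!]$.

Suppose $x$ has a $\mathit{Coll}$-successor. This must be $z_0$. By Lemma 9(2), the test $\mathit{Diff}$ is passed at a leaf $v$ of $Y_0$ or $Y_1$ with an address $(\iota_1,K(\iota_1),\iota_2,K(\iota_2),\kappa)$, where $\iota_1\ne\iota_2$. Since $(v,z_0)\in[\![\mathsf{up}^{\ell_Y};c]\!]$, we have $v\in Y_0$.

The pair $(v,z_0)$ is therefore special, and it lies in $[\![(F_1\cap F_2);d]\!]$. Each of its midpoints is a hidden root $w^t_{00}$, and Lemma 9(2) gives $t(K(\iota_1))=\kappa=t(K(\iota_2))$. Hence $M_{\{K(\iota_1),K(\iota_2)\}}$ has a large subset, a contradiction. ∎

### 5.2 Soundness in Pseudo-Models

A *cover* is a pair $(Q,\mathcal Q)$, where $Q\subseteq T$ and $\mathcal Q$ is a family of subsets of $T$ with $Q\subseteq\bigcup\mathcal Q$. Its *size* is $1+|\mathcal Q|$. A pseudo-model *respects* it if, whenever $Q$ is large, some member of $\mathcal Q$ is large.

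A set of covers *secures* a judgement if the judgement is true in every pseudo-model that respects these covers. One set of covers must thus work for all $K$ and $\mathcal L$.

Given a pseudo-model and a substitution $\sigma$, let $\mathfrak B_\sigma$ be the Kripke structure on the worlds of $\mathfrak A_K$ that interprets each atom $s$ by $[\![\sigma s]\!]$.

**Lemma 16.** *Tautologies are true in every pseudo-model, and all rules except* (USub) *preserve truth in it. Every instance of a basic scheme is secured by covers of total size at most $3N$.*

*Proof.* The first sentence holds because the clauses for Boolean operators, diamonds and tests are standard, and all operators except $\neg$ are monotone.

In a basic scheme other than (D3) and (D4), every composition has a test as an argument. Its midpoint is then one of the two endpoints, and the endpoints of a special pair are not hidden. So the $\sigma$-instance is evaluated in the pseudo-model exactly as the scheme is evaluated in $\mathfrak B_\sigma$, where it is true.

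An instance of (D3) with left side $(\alpha\cup\alpha');\beta$ can fail only at a special pair. It is secured by the $N$ covers
$$\big(\mathit{Mid}_u(\alpha\cup\alpha',\beta),\ \{\mathit{Mid}_u(\alpha,\beta),\mathit{Mid}_u(\alpha',\beta)\}\big),\qquad u\in Y_0 .$$
For hidden $m$, the pairs $(u,m)$ and $(m,z_0)$ are ordinary. So these sets do not depend on $K$ or $\mathcal L$, by the Collapse Lemma. The scheme (D4) is symmetric. ∎

The homomorphism axioms need more care. Their left side has exponentially many kinds of matches, and we cannot afford a cover for each. Instead we keep track of three variables at a time, as in the existential pebble game [7].

**Lemma 17 (Homomorphism Lemma).** *Let $\alpha\Rightarrow\beta$ belong to* (Hom). *Every instance $\sigma\alpha\Rightarrow\sigma\beta$ is secured by covers of total size $O((|\alpha|N)^4)$.*

*Proof.* **The covers.** Let $B$ be an occurrence of a composition in $\alpha$, let $u\in Y_0$ and let $t\in T$. A *$(B,u,t)$-match* is a match of $B$ in $\mathfrak B_\sigma$ that

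- sends the source and sink of $B$ to $u$ and $z_0$,
- sends every occurrence of an atomic program to an ordinary pair, and
- uses no hidden world outside $W^t_{00}$.

Such a match uses only worlds $v\succeq u$, so it avoids $X$. By the Collapse Lemma, the set of these matches does not depend on $K$ or $\mathcal L$.

The *position* of a world is the world itself if it lies in $Y_0\cup\{z_0\}$, and the symbol $*$ otherwise. Let $\rho$ assign positions to at most three inner variables of $B$. Put
$$Q(B,u,\rho)=\{t\in T\mid\text{some }(B,u,t)\text{-match has the positions prescribed by }\rho\}.$$
For all $B$ and $u$, all $\rho$ defined on at most two variables, and every further inner variable $g$ of $B$, take the cover
$$\big(Q(B,u,\rho),\ \{Q(B,u,\rho[g\mapsto o])\mid o\text{ a position}\}\big).$$
The total size is $O((|\alpha|N)^4)$.

Fix a pseudo-model that respects these covers, and let $(u_0,v_0)\in[\![\sigma\alpha]\!]$. We must show $(u_0,v_0)\in[\![\sigma\beta]\!]$. By Lemma 14(3), we may assume that $u_0$ and $v_0$ are not hidden.

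**A family of matches of $\alpha$.** Starting from $(u_0,v_0)$, descend through $\alpha$. Assign non-hidden worlds to the variables so that those of each visited occurrence $e$ are sent into $[\![\sigma e]\!]$. By Lemma 14, this can get stuck only at a composition $B=\gamma_1;\gamma_2$ that has received a special pair $(u_B,z_0)$ with only hidden midpoints. Call such a $B$ a *block*, and do not descend into it. Distinct blocks have disjoint sets of inner variables. All other variables have received a value and are called *fixed*.

For a block $B$, the set $\mathit{Mid}_{u_B}(\sigma\gamma_1,\sigma\gamma_2)$ is large. Each of its members $t$ admits a $(B,u_B,t)$-match. To obtain one, choose a midpoint in $W^t_{00}$, which gives two ordinary pairs, and continue the descent. Take arbitrary midpoints at compositions, and use (L3) with the Collapse Lemma at diamonds. All pairs remain ordinary, and no other hidden component is entered. Hence $Q(B,u_B,\emptyset)$ is large.

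Let $\mathcal H$ be the set of all maps that give the fixed variables their values and restrict, on each block $B$, to a $(B,u_B,t)$-match for some $t$. It is non-empty, and its members are homomorphisms $\mathfrak G_\alpha\to\mathfrak B_\sigma$. The matches of different blocks can be exchanged independently.

Let $V$ be a set of at most three variables. Call $h\in\mathcal H$ *generic on $V$* if $Q(B,u_B,\rho)$ is large for every block $B$, where $\rho$ records the positions under $h$ of the inner variables of $B$ that lie in $V$. Genericity passes to subsets of $V$, and every $h$ is generic on fixed variables. We need two further facts.

(G1) *If $h$ is generic on $V$, $|V|\le2$ and $g$ is any variable, then some $h'\in\mathcal H$ is generic on $V\cup\{g\}$ and has the same positions as $h$ on $V$.*

This is trivial if $g$ is fixed or lies in $V$. Otherwise $g$ is inner to a block. One of the covers supplies a position for $g$ whose set is large, hence non-empty. Exchange the match of that block accordingly.

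(G2) *If $(h(g),h(g'))$ is critical and $h'\in\mathcal H$ has the same positions as $h$ at $g$ and $g'$, then it has the same values there.*

Indeed, values in $Y_0\cup\{z_0\}$ are determined by their positions, and only fixed variables take values in $X\cup Y_1$.

**Evaluating $\beta$.** We prove the following for all $h\in\mathcal H$, by simultaneous induction on positive $\psi$ and $\gamma$.

(A) If $\mathfrak G_\alpha,g\models\psi$, then $h(g)\in[\![\sigma\psi]\!]$.

(B) Let $g\xrightarrow{\gamma}g'$ in $\mathfrak G_\alpha$. If $(h(g),h(g'))$ is ordinary or $h$ is generic on $\{g,g'\}$, then $(h(g),h(g'))\in[\![\sigma\gamma]\!]$.

For atoms this holds because $h$ is a homomorphism. The cases of $\top$, $\wedge$, $\vee$, $\cap$, $\cup$ and tests are immediate.

Let $\psi=\langle\gamma\rangle\chi$, with witness $g'$. If $h(g)\in X$, then $g$ is fixed. By (G1), some $h'$ is generic on $\{g,g'\}$, and the induction hypothesis for $h'$ gives (A).

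If $h(g)\notin X$, consider the map $g''\mapsto\overline{h(g'')}$ on the part of $\mathfrak G_\alpha$ reachable from $g$. By the Collapse Lemma, it is a homomorphism into $\bar{\mathfrak A}$ when each atom is interpreted there by its $\sigma$-image. So $\overline{h(g)}\models\sigma\psi$, and the Collapse Lemma gives (A).

Let $\gamma=\gamma_1;\gamma_2$, with $g\xrightarrow{\gamma_1}g''\xrightarrow{\gamma_2}g'$. If $(h(g),h(g'))$ is ordinary, then so are the two pairs through $h(g'')$, and the induction hypothesis gives (B).

Otherwise the pair is critical and $h$ is generic on $\{g,g'\}$. By (G1) and (G2), we may assume that $h$ is generic on $\{g,g',g''\}$. By induction, $h(g'')$ is a midpoint for $\sigma\gamma_1;\sigma\gamma_2$. This gives (B), unless the pair is special and $h(g'')$ is hidden.

In that case $g''$ is inner to a block $B$. Let $\rho$ record the positions under $h$ of those among $g,g',g''$ that are inner to $B$. The set $Q(B,u_B,\rho)$ is large. For each $t$ in it, exchange the match of $B$ for a $(B,u_B,t)$-match that complies with $\rho$, and call the result $h_t$.

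By (G2), $h_t$ agrees with $h$ on $g$ and $g'$. The world $h_t(g'')$ lies between $h(g)\in Y_0$ and $z_0$ and has position $*$. It is therefore hidden, and so it belongs to $W^t_{00}$. Both pairs through it are ordinary. By the induction hypothesis for $h_t$, it is a midpoint. Thus $\mathit{Mid}_{h(g)}(\sigma\gamma_1,\sigma\gamma_2)$ contains the large set $Q(B,u_B,\rho)$, which proves (B).

By Lemma 2, $\beta$ relates source to sink in $\mathfrak G_\alpha$. Both are fixed, so (B) gives $(u_0,v_0)\in[\![\sigma\beta]\!]$. ∎

### 5.3 The Lower Bound

We use the following result of Alon and Boppana [1]; see [12] for this formulation. The inputs of the circuit are the possible edges of a graph.

**Theorem 18** ([1]). *Let $3\le k_1<k_2$ and $\sqrt{k_1}\,k_2\le m/(8\log m)$. Every monotone circuit that accepts all $m$-vertex graphs with a $k_2$-clique and rejects all $k_1$-colourable ones has size $2^{\Omega(\sqrt{k_1})}$.*

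**Theorem 19.** *Fix a finite set $\mathcal S$ of valid judgements. A $\Gamma_{\mathcal S}$-proof of $\Theta_n$ has weight, and hence length, $2^{\Omega(2^{n/2})}$ if it meets at least one of the following conditions:*

1. *it contains no atomic propositions, for instance because it stays within the vocabulary of $\Theta_n$;*
2. *it is tree-like;*
3. *it does not use* (USub).

*On the other hand, $\Theta_n$ has a $\Gamma$-proof of length $2^{n^{O(1)}}$ with auxiliary propositions.*

*Proof.* The last statement follows from Lemma 11 and Theorem 7.

Under condition 1, every application of (USub) merely repeats its premise. Under condition 2, substitutions can be moved up to the axioms without changing the schemes used. By Corollary 8, it therefore suffices to consider a $\Gamma$-proof of $\Theta_n$ without (USub). Let $\omega$ be its weight.

By Lemmas 16 and 17, there is a set $\mathcal C$ of covers, of total size $O((\omega N)^4)$, that secures all axioms of the proof. By Lemma 16 it then secures $\Theta_n$. Let $\mathcal F$ consist of $\emptyset$, $T$, all sets $M_e$ and all sets occurring in $\mathcal C$.

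For a graph $H$ on the $2^{2n}$ vertices, let $\mathcal E(H)$ be the least subfamily of $\mathcal F$ such that

- $\emptyset\in\mathcal E(H)$, and $M_e\in\mathcal E(H)$ for every edge $e$ of $H$;
- every member of $\mathcal F$ that is contained in a member of $\mathcal E(H)$ belongs to $\mathcal E(H)$;
- if $(Q,\mathcal Q)\in\mathcal C$ and $\mathcal Q\subseteq\mathcal E(H)$, then $Q\in\mathcal E(H)$.

This closure is reached after at most $|\mathcal F|$ rounds. In each round, membership of a set is a disjunction of conjunctions of earlier memberships, and the wiring does not depend on $H$. So a monotone circuit of size polynomial in $\omega$ and $2^n$ decides whether $T\in\mathcal E(H)$.

Suppose $H$ has a proper colouring $t\in T$. By induction on the rounds, no member of $\mathcal E(H)$ contains $t$. So the circuit rejects $H$.

Suppose $H$ has a clique of size $2^{n+1}$, and let $K$ enumerate it. Assume that $T\notin\mathcal E(H)$. Let $\mathcal L$ consist of the subsets of $T$ that are contained in no member of $\mathcal E(H)$. Then $(K,\mathcal L)$ is a pseudo-model, and a member of $\mathcal F$ is large iff it lies outside $\mathcal E(H)$. By the third closure condition this pseudo-model respects $\mathcal C$, so $\Theta_n$ is true in it. But no $M_e$ with $e$ inside the clique is large, which contradicts Lemma 15. So the circuit accepts $H$.

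For large $n$, Theorem 18 applies with $m=2^{2n}$, $k_1=2^n$ and $k_2=2^{n+1}$. The circuit thus has size $2^{\Omega(2^{n/2})}$, and the same bound follows for $\omega$. ∎

In a subsystem with finitely many schemes, such as the calculus of [5] read as in Sect. 3.1, the bound applies to the number of lines, however long these lines are.

## 6 Conclusion

In the calculi $\Gamma_{\mathcal S}$, auxiliary propositions are not needed for completeness, but doing without them raises the worst-case proof length from at most singly to doubly exponential. Neither the normal form nor finitely many further valid schemes can prevent this. The normal form does not ease the decision problem either, which remains NEXPTIME-complete.

The results have three limits. In terms of the formula length $s$, the lower bound is $2^{2^{\Omega(\sqrt s)}}$ and the upper bound is $2^{2^{s^{O(1)}}}$, so the polynomial in the top exponent is not determined. The upper bounds count propositional tautologies as axioms, as [5] does. Finally, the lower bound makes no claim about calculi with other rules, such as a rule substituting programs for atomic programs or the intersection rule of [3].

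The short proofs of Theorem 7 use exponentially many auxiliary propositions. It would be interesting to know whether a bounded number suffices for every valid formula.
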